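# Edges of value one in LP extreme points for vertex and element connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every extreme point of the subtour relaxation of the traveling salesman problem has three edges of value one. We extend this theorem to problems in which vertices may fail. For every $k\ge2$ and every simple graph on $n>k$ vertices, each extreme point of the set-pair relaxation for $k$-vertex-connected spanning subgraphs has at least three 1-edges. It also has more than $(k-3)n/2$ 1-edges and at most $3n-6$ fractional edges. For each fixed $k\ge3$, these last two bounds are tight up to an additive constant. We also obtain three 1-edges for element connectivity in simple graphs, when the requirements are even and not all zero.

*Keywords:* Linear programming relaxations; Vertex connectivity; Element connectivity; Extreme points

## 1. Introduction

We study two network design problems on a simple undirected graph $G=(V,E)$ with edge costs and $n$ vertices. The *$k$-vertex-connected spanning subgraph* problem ($k$-VCSS) asks for a cheapest spanning subgraph that stays connected after any $k-1$ vertices are deleted; here $n>k$. In the *element-connectivity survivable network design problem* ($\mathrm{SNDP}_{\rm elt}$), there is a set $U\subseteq V$ of terminals. Each two terminals $u,v$ must be joined by $r_{uv}$ paths that share no edge and no non-terminal. Both problems have standard set-pair relaxations [6,7], denoted $(\mathrm{LP}_k)$ and $(\mathrm{LP}_{\rm elt})$ and stated below. Given a solution $x$, an edge is a *1-edge* if $x_e=1$, and *fractional* if $0<x_e<1$.

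Boyd and Pulleyblank [3] proved that extreme points of the subtour relaxation have three 1-edges. Nagarajan, Ravi and Singh [13] explained the existence of a 1-edge by parity: one exists whenever the cut requirements are even and weakly supermodular. Their method also handles element connectivity, but there it gives only the $\frac12$-edge of Fleischer et al. [6]. A deleted vertex lowers a requirement by one, and this destroys the parity. We ask whether the 1-edges survive vertex failures nonetheless, and how many there must be.

**Theorem 1.1.** *Let $k\ge2$. Every extreme point of $(\mathrm{LP}_k)$ has at least $\max\{3,\frac{(k-3)n+3}{2}\}$ 1-edges, and at most $3n-6$ fractional edges.*

**Theorem 1.2.** *If the requirements are even and not all zero, then every extreme point of $(\mathrm{LP}_{\rm elt})$ has at least three 1-edges.*

**Theorem 1.3.** *For every $k\ge3$ and arbitrarily large $n$, there is an extreme point of $(\mathrm{LP}_k)$ with at most $\frac{(k-3)n}{2}+O(k^4)$ 1-edges and at least $3n-O(k^2)$ fractional edges.*

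The subtour polytope is a face of $(\mathrm{LP}_2)$, and also of $(\mathrm{LP}_{\rm elt})$ with $U=V$ and $r\equiv2$. Thus each of Theorems 1.1 and 1.2 contains the three 1-edges of [3]. By Theorems 1.1 and 1.3, the guaranteed number of 1-edges is bounded for $k=3$ and linear in $n$ for every $k\ge4$.

For $k$-*edge*-connectivity, a laminar family of tight cuts shows that there are fewer than $2n$ fractional edges; see Gabow et al. [8]. Theorem 1.3 shows that this bound fails for vertex connectivity. Earlier work on $(\mathrm{LP}_k)$ mostly concerns the residual LP that remains after some edges are bought. That LP has an edge of value $\Omega(1/\sqrt{|E|})$ [5]. It has a $\frac12$-edge when $k=2$ [6] or the bought graph is independence-free [4]. However, all its values can be $O(1/\sqrt k)$ [1]. Mahjoub and Nocq [12] characterized certain minimal fractional extreme points for $k=2$. Belgi and Nutov [2] recently gave a constant-factor approximation for $k$-VCSS by rounding at tight set-pairs. We know of no earlier proof that $(\mathrm{LP}_k)$ has even one 1-edge for all $k\ge3$. Our theorems concern the original LPs, and we claim no new approximation ratio.

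The proof of Theorem 1.1 orients each tight set-pair from its smaller side. Comparing the sizes of sides is an idea of Mader [11], and Lemma 2.3 is a variant of an uncrossing lemma of Jordán [10] (see also [2]). The new step is to count the constraints that share a smaller side using edge-disjoint stars. Theorem 1.2 uses the fractional tokens of [13], with an additional half token for each deleted vertex.

**Notation.** A *set-pair* $P=(S,S')$ consists of two disjoint subsets of $V$, its *sides*. It is *proper* if both are nonempty. Its *boundary* is $\Gamma(P)=V\setminus(S\cup S')$, and its *reverse* is $\bar P=(S',S)$. Let $E(P)$ be the set of edges between its sides, let $x(P)=x(S,S')=x(E(P))$, and put
$$d(P)=x(P)+|\Gamma(P)|.$$
For $Q=(T,T')$, write $P\le Q$ if $S\subseteq T$ and $T'\subseteq S'$. Define $P\wedge Q=(S\cap T,S'\cup T')$ and $P\vee Q=(S\cup T,S'\cap T')$. The set of edges at $v$ is $\delta(v)$.

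When analyzing an extreme point $x$, we delete the edges of value zero. Thus $E=F\cup I$, where $F$ contains the fractional edges and $I$ the 1-edges. We write $\chi(P),\chi(\delta(v))\in\mathbb R^F$ for characteristic vectors *restricted to $F$*. The vectors of the tight constraints span $\mathbb R^F$.

## 2. The $k$-VCSS

The relaxation has the following constraints:
$$(\mathrm{LP}_k)\qquad d(P)\ge k\quad\text{for all proper }P,\qquad 0\le x_e\le1\quad\text{for all }e\in E.$$
We prove the theorem below. It gives all of Theorem 1.1 except the three 1-edges for $k=2$, which are obtained in Section 3.

**Theorem 2.1.** *Let $x$ be an extreme point of $(\mathrm{LP}_k)$, where $k\ge2$.*

A. $|F|\le3n-6$.

B. $2|I|\ge(k-3)n+3$.

C. *If $k\ge3$, then $|I|\ge3$.*

We first collect some properties of tight constraints. Checking each edge and vertex gives
$$d(P)+d(Q)=d(P\wedge Q)+d(P\vee Q)+x(S\setminus T,S'\setminus T')+x(T\setminus S,T'\setminus S').\tag{1}$$
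If the last two terms vanish, then
$$\chi(P)+\chi(Q)=\chi(P\wedge Q)+\chi(P\vee Q).$$
Two members $P,Q$ of a family $\mathcal T$ of set-pairs *uncross* if this vector identity holds and $P\wedge Q,P\vee Q\in\mathcal T$. The next lemma is a standard form of uncrossing (compare [2,5,9]).

**Lemma 2.2.** *Let $\mathcal T$ be closed under reversal. It has a subfamily $\mathcal C$, also closed under reversal, whose vectors span the same space and in which any two members that uncross are comparable.*

**Proof.** Put $\varphi(S,S')=|S|-|S'|$, and take a vector $c=\sum_{P\in\mathcal T}\lambda_P\chi(P)$ with $\lambda\ge0$. Among the nonnegative representations of $c$ with the same total weight, choose one maximizing $\sum\lambda_P\varphi(P)^2$. By averaging, we may assume $\lambda_P=\lambda_{\bar P}$.

Suppose that two incomparable members $P,Q$ of the support uncross. Move a small weight from each of them to $P\wedge Q$ and $P\vee Q$. The sum of the two $\varphi$-values is unchanged, and $\varphi(P\wedge Q)<\min\{\varphi(P),\varphi(Q)\}$. So the objective increases, a contradiction.

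Hence the cone generated by the vectors of $\mathcal T$ is covered by the spans of finitely many subfamilies with the comparability property. One of these spans must contain the whole cone. □

In this section, $\mathcal T$ consists of all set-pairs with $d(P)=k$, which we call *tight*. Improper ones are allowed and have zero vectors. By (1), two tight pairs uncross whenever their meet and join are proper. Let $D$ be the span of the vectors $\chi(\delta(v))$ with $x(\delta(v))=k$. A proper tight pair $P=(S,S')$ has the following properties, as does its reverse.

* **(T1)** If $z\in\Gamma(P)$, then $x(S,z)\ge1$. If $z\in S'$ and $|S'|\ge2$, then $x(S,z)\le1$. Both follow by moving $z$ between $S'$ and the boundary.
* **(T2)** If $S=\{v\}$, then $x(\delta(v))=k$ and $\chi(P)=\chi(\delta(v))$. Indeed, $G$ is simple, so $k=d(P)\ge x(\delta(v))\ge k$, and all edges from $v$ to $\Gamma(P)$ are 1-edges.
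* **(T3)** If $x(u,S')=1$ for all $u\in S$, then $\chi(P)\in D$. Indeed, each $(\{u\},S')$ is then tight, and (T2) applies.

Call $(S,S')$ *small* if $2\le|S|\le|S'|$.

**Lemma 2.3.** *Small tight pairs $P=(S,S')$ and $Q=(T,T')$ with $S\cap T\ne\emptyset$ uncross.*

**Proof.** The meet is proper, so we may assume $S'\cap T'=\emptyset$. Put $m=|S\cap T|$, $\alpha=x(S\setminus T,S')$ and $\beta=x(T\setminus S,T')$. By (T1), $\alpha\ge x(P)-m$ and $\beta\ge x(Q)-m$. Smallness gives $2|S|\le n-k+x(P)$ and $2|T|\le n-k+x(Q)$. Therefore
$$d(P\vee Q)=n-|S|-|T|+m\ge k-\frac{\alpha+\beta}{2}.$$
Now (1) yields $2k\ge2k+(\alpha+\beta)/2$. So $\alpha=\beta=0$, and the meet and join are both tight. □

Take $\mathcal C$ from Lemma 2.2. By (T2), we can choose a family $\mathcal B\subseteq\mathcal C$ of small pairs whose vectors form a basis of $\mathbb R^F$ modulo $D$. For $P=(S,S')$ and $Q=(T,T')$ in $\mathcal B$, the following hold.

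* **(B1)** If $S\cap T\ne\emptyset$, then $P$ and $Q$ are comparable, by Lemma 2.3.
* **(B2)** If $S\cap T'$ and $T\cap S'$ are nonempty, then $S\subseteq T'$ and $T\subseteq S'$. Indeed, $P$ and $\bar Q$ uncross, so they are comparable. By smallness, $\bar Q\le P$ would force $\bar Q=P$.
* **(B3)** The value $x(P)$ is an integer with $1\le x(P)<|S|$, and $E(P)$ has at least two fractional edges. This follows from $\chi(P)\notin D$, (T1) and (T3).

By (B1), the first sides of the pairs in $\mathcal B$ form a laminar family $\mathcal L$. Let $p$ be the number of its maximal members, and $q$ the number of vertices in no member. All members have size at least two, so $|\mathcal L|\le n-p-q$.

Moreover, $p+q\ge3$. Otherwise, since members have size at most $n/2$, there would be two complementary members of size $n/2$. Their pairs would be reverses of each other, contradicting independence.

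For $S\in\mathcal L$, the pairs with first side $S$ form a chain $(S,S_1),\dots,(S,S_j)$, where $S_1\supset\dots\supset S_j$. For each $i<j$, independence lets us choose $z\in S_i\setminus S_{i+1}$ such that $E(S,z)$ contains a fractional edge. By (T1), $x(S,z)=1$. Hence $E(S,z)$ has at least two edges, all fractional. We call it a *star* with *center* $z$. The number of stars is $s=|\mathcal B|-|\mathcal L|$, so
$$|F|\le n+|\mathcal B|\le2n-p-q+s.\tag{2}$$

Say that an edge $uv$ is *directed from $u$ to $v$* if some $(S,S')\in\mathcal B$ has $u\in S$ and $v\in S'$. Partition $F$ into $F_0,F_1,F_2$ according to the number of directions an edge receives. Let $V(F_0)$ be the set of ends of edges in $F_0$.

**Lemma 2.4.**

1. *The edges directed away from any vertex have total value at most one.*
2. *The stars are pairwise disjoint subsets of $F_1$.*
3. $|F_0|\le|V(F_0)|$.

**Proof.** The pairs of $\mathcal B$ containing $u$ in their first side form a chain. Its least member has the largest second side, so (T1) gives part 1.

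For part 2, let $uz$ lie in the star $E(S,z)$ chosen between $(S,S_i)$ and $(S,S_{i+1})$. Suppose some $(T,T')\in\mathcal B$ has $z\in T$ and $u\in T'$. Applying (B2) with $(S,S_i)$ gives $S\subseteq T'$ and $T\subseteq S_i$. Since $z\notin S_{i+1}$, applying it with $(S,S_{i+1})$ gives $T\cap S_{i+1}=\emptyset$. Thus (T1) gives $x(S,t)=1$ for every $t\in T$. Then $x(T,T')\ge|T|$, contradicting (B3). So $uz\in F_1$.

Also, $(S,S_i)$ is the last pair in the chain of $u$ whose second side contains $z$. The edge therefore determines its star.

For part 3, project $\mathbb R^F$ onto $\mathbb R^{F_0}$. The vectors of $\mathcal B$ vanish, so the vectors $\chi(\delta(v))$ with $v\in V(F_0)$ span the image. □

**Proof of Theorem 2.1 (A).** Let $M$ be maximal in $\mathcal L$, and let $(M,M')$ be the greatest pair of $\mathcal B$ with first side $M$. The edges directed away from vertices of $M$ have total value at most $|M|$.

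These edges include $E(M,M')$, which has value at least one. They also include each star $E(S,z)$ with $S\subseteq M$. Such a star has value one and is disjoint from $E(M,M')$, because $z\notin S_{i+1}\supseteq M'$. So there are at most $|M|-1$ such stars.

Summing over $M$ gives $s\le n-p-q$. By (2), $|F|\le3n-2(p+q)\le3n-6$. □

**Proof of Theorem 2.1 (B).** We give tokens to vertices as follows.

1. (*Rule* 1) Each edge of $I\cup F_0$ gives one token to each of its ends.
2. (*Rule* 2) Each edge of $F_1$ gives one token to its head. One token is then removed from the center of each star.
3. (*Rule* 3) Each vertex lying in a member of $\mathcal L$ receives one more token.

We claim that every vertex $v$ holds at least $x(\delta(v))\ge k$ tokens. Rule 3 pays for all fractional edges directed away from $v$, including those in $F_2$. Rule 2 pays for the edges of $F_1$ directed to $v$, because the stars are disjoint and each has value one and at least two edges. Rule 1 pays for the remaining edges.

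The inequality is strict if $v\in V(F_0)$, so such a vertex holds at least $k+1$ tokens. Hence
$$kn+|V(F_0)|\le2|I|+2|F_0|+|F_1|-s+n-q.$$
Using Lemma 2.4(3) and (2), we obtain
$$2|I|\ge(k-3)n+p+2q+|F_2|.\tag{3}$$
The result follows from $p+q\ge3$. □

**Proof of Theorem 2.1 (C).** For $k\ge4$, use part B. Suppose that $k=3$ and $|I|\le2$. Then (3) gives
$$p+2q+|F_2|\le4.\tag{4}$$
Every vertex has at least four edges, since otherwise it would have three 1-edges. So $|F|\ge2n-2$, and (2) shows that a star exists. The two pairs defining it have distinct positive integer $x$-values. By (B3), their first side has at least three vertices.

Choose $P=(M,M')\in\mathcal B$ with $M$ maximal in $\mathcal L$ and $|M|\ge3$. Consider any $Q=(T,T')\in\mathcal B$ where $T$ is another maximal member. Since $|\Gamma(Q)|\le2$, the set $M$ meets $T'$. By (B2), if $T$ meets $M'$, then all fractional edges between $M$ and $T$ lie in $F_2$.

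As $p\ge1$, inequality (4) gives $q\le1$. If $q=0$, then $p\ge3$ and all fractional edges of $E(P)$ lie in $F_2$. There are at least two of them, contradicting (4).

If $q=1$, then $p=2$, $F_2=\emptyset$ and $V=M\cup T\cup\{v\}$. Since $|M'|\ge3$, the set $T$ meets $M'$. So no fractional edge joins $M$ to $T$. Both $E(P)$ and $E(Q)$ contain fractional edges, and therefore $v\in M'\cap T'$. Now (T1) gives $x(\delta(v))=x(M,v)+x(T,v)\le2$, a contradiction. □

## 3. The element-connectivity SNDP and the 2-VCSS

For $P=(S,S')$, let $r(P)=\max\{r_{uv}:u\in S\cap U,\ v\in S'\cap U\}$, where an empty maximum is zero. The relaxation of [6] has the constraints
$$(\mathrm{LP}_{\rm elt})\qquad d(P)\ge r(P)\quad\text{whenever }\Gamma(P)\cap U=\emptyset,\qquad 0\le x_e\le1\quad\text{for all }e\in E.$$
One counting theorem handles both this LP and $(\mathrm{LP}_2)$.

**Theorem 3.1.** *Let $x\in(0,1]^E$ with $F\ne\emptyset$. Suppose a family $\mathcal B$ of set-pairs satisfies the following.*

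1. *Its vectors form a basis of $\mathbb R^F$.*
2. *For $P,Q\in\mathcal B$, the pair $P$ is comparable with $Q$ or with $\bar Q$.*
3. *For $P\in\mathcal B$, $d(P)$ is an even integer, and every vertex of $\Gamma(P)$ has a neighbor in each side of $P$.*
4. *For $P\in\mathcal B$ with empty boundary, some vertex $v$ has $x(\delta(v))\ge d(P)$, and no edge of $E(P)$ has an end of degree one.*

*Then $|I|\ge3$.*

**Proof.** Fix $P_0=(S_0,S_0')\in\mathcal B$. By condition 2, we can orient every other member so that it lies below $P_0$ or below $\bar P_0$. Call these oriented pairs, together with $P_0$ and $\bar P_0$, *nodes*. There are $|F|+1$ nodes, all proper.

Any two nodes $P=(S,S')$ and $Q=(T,T')$ are comparable or *separated*, meaning that $S\subseteq T'$ and $T\subseteq S'$. Nodes below different roots are clearly separated. For two nodes below $P_0$, the only other possibility is $\bar Q\le P$, which would give $S_0'\subseteq T'\subseteq S\subseteq S_0$. The same applies below $\bar P_0$. So the nodes form a forest with two roots, and siblings are separated.

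A node $(S,S')$ *holds* an edge if the edge has an end in $S$ and no end in $S'$. Separated nodes cannot hold the same edge. Let $N(P)$ be the set of edges for which $P$ is the least holding node. These sets are pairwise disjoint, and none of them meets $E(P_0)$.

Let $P=(S,S')$ have children $P_i=(R_i,R_i')$, $1\le i\le j$. Define three sets of edges:

* $A$ contains those in $E(P)$ and in no $E(P_i)$;
* $B$ contains those in exactly one $E(P_i)$ and not in $E(P)$;
* $C$ contains those in two of the sets $E(P_i)$.

An edge of $B\cup C$ is held by $P$ and has an end in every $R_i'$. Hence $B\cup C\subseteq N(P)$. Following [13], we assign to $P$ the following number of tokens:
$$\begin{aligned}
t(P)&=|N(P)|+\tfrac12\Big(x(P)-\sum_i x(P_i)\Big)\\
&=\sum_{e\in A}\frac{x_e}{2}+\sum_{e\in B}\Big(1-\frac{x_e}{2}\Big)+\sum_{e\in C}(1-x_e)+|N(P)\setminus(B\cup C)|.
\end{aligned}\tag{5}$$
Next, every node passes half a token per boundary vertex to its parent; the roots discard these tokens. This leaves
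$$t^*(P)=t(P)-\tfrac12\Big(|\Gamma(P)|-\sum_i|\Gamma(P_i)|\Big).$$
By condition 3, $x(Q)-|\Gamma(Q)|$ is even for every node $Q$. Thus $t^*(P)$ is an integer.

We show that it is positive. Let $Z=\Gamma(P)\setminus\bigcup_i\Gamma(P_i)$. Each $z\in Z$ lies in every $R_i'$ and has an edge $e_z$ to $S$. These edges are distinct and lie in $N(P)\setminus C$, so each contributes at least $\frac12$ to (5).

By independence, $A\cup B\cup C$ contains a fractional edge. If it lies in $B$, it contributes more than $\frac12$. Otherwise it contributes a positive amount and is not one of the $e_z$. Therefore $t(P)>|Z|/2$, and $t^*(P)\ge1$.

Summing over all nodes, the differences telescope:
$$|F|+1\le\sum_Pt^*(P)\le|E|-|E(P_0)|+x(P_0)-|\Gamma(P_0)|.$$
Equivalently,
$$|I|\ge1+\big(|E(P_0)|-x(P_0)\big)+|\Gamma(P_0)|.\tag{6}$$
The term in parentheses is a positive integer, so $|I|\ge2$.

Suppose that $|I|=2$. Since $P_0$ was arbitrary, every $P\in\mathcal B$ has empty boundary and satisfies $x(P)=|E(P)|-1$. Keep one choice of $P_0$. Equality in (6) shows that $t(P)=1$ at every node, and that the sets $N(P)$ partition $E\setminus E(P_0)$. The three sums in (5) have a positive total, so $N(P)=B\cup C$. Substituting into the first line of (5) gives
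$$|A|+|B|+j=3.\tag{7}$$

The set $A\cup B$ now consists exactly of the edges with an end in $S\setminus\bigcup_iR_i$. These vertex sets partition $V$, so every vertex has degree at most three. By conditions 3 and 4, every node has $x(P)=2$ and $|E(P)|=3$. The case $j=2$ is impossible, since the single edge of $A\cup B$ would have an end of degree one.

We color $E$ with three colors so that every $E(P)$ contains each color once. Color $E(P_0)$ first. Then proceed down the forest, coloring $N(P)$ at node $P$.

* If $j=0$, there is nothing to do.
* If $j=1$, then $|A|=|B|=1$ and $C=\emptyset$. Give the edge of $B$ the color of the edge of $A$.
* If $j=3$, then $A=B=\emptyset$. After contracting $R_1,R_2,R_3$ and $V\setminus S$, the edges of $E(P)\cup C$ form a loopless cubic multigraph on four vertices. Opposite vertex pairs have equal multiplicities, so it splits into three perfect matchings. These extend the coloring of $E(P)$.

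The solutions $w\in\mathbb R^E$ of $w(E(P))=2$, $P\in\mathcal B$, form an affine space of dimension $|E|-|F|=2$. It contains all vectors that are constant on the color classes with the three values summing to two. So it consists of exactly these vectors, and $x$ is one of them.

One of the three values of $x$ is fractional, and hence two are. The difference of the characteristic vectors of these two classes is a nonzero vector in $\mathbb R^F$ orthogonal to every $\chi(P)$, $P\in\mathcal B$. This contradicts condition 1. □

In both applications, an integral feasible solution contains a cycle and thus has three 1-edges. So we may assume $F\ne\emptyset$.

**Proof of Theorem 1.2.** Let $\mathcal T$ consist of the pairs with $\Gamma(P)\cap U=\emptyset$ and $d(P)=r(P)$. We use the weak supermodularity of the requirement function [6,9]: for $P,Q\in\mathcal T$, after possibly reversing $Q$,
$$r(P)+r(Q)\le r(P\wedge Q)+r(P\vee Q).$$
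The boundaries of the meet and join lie in $\Gamma(P)\cup\Gamma(Q)$. Thus (1) shows that $P$ uncrosses with $Q$ or with $\bar Q$. A basis $\mathcal B$ chosen from the family of Lemma 2.2 therefore satisfies conditions 1 and 2.

Let $P\in\mathcal B$. Then $d(P)=r(P)$ is even. Moving a boundary vertex into either side preserves $r(P)$, so that vertex has a neighbor in each side. This gives condition 3.

For condition 4, a terminal $v$ attaining $r(P)$ has $x(\delta(v))\ge r(P)$. A vertex of degree one has no positive requirement. If it were an end of an edge in $E(P)$, moving it to the other side would lower $d(P)$ and preserve $r(P)$, violating feasibility. So Theorem 3.1 applies. □

**Proof of Theorem 1.1 for $k=2$.** Put $U=\{v:x(\delta(v))=2\}$, and let $\mathcal T$ consist of the proper tight pairs whose boundaries avoid $U$.

Their vectors span $\mathbb R^F$. Indeed, any other tight pair $P=(S,S')$ with nonzero vector has boundary $\{z\}\subseteq U$. By (T1), $x(S,z)=x(S',z)=1$. Hence $(S,S'\cup\{z\})$ and $(S\cup\{z\},S')$ lie in $\mathcal T$, and
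$$2\chi(P)=\chi(S,S'\cup\{z\})+\chi(S\cup\{z\},S')-\chi(\delta(z)).$$

Choose a basis $\mathcal B$ from the family of Lemma 2.2. Its members have boundaries of size at most one. By (T2), every singleton side lies in $U$. So no side of one member is contained in the boundary of another.

For $P,Q\in\mathcal B$, it follows that the meet and join are proper, after possibly reversing $Q$. These pairs therefore uncross, which gives condition 2. Condition 3 follows from (T1), and condition 4 from $x(\delta(v))\ge2$. Now apply Theorem 3.1. □

## 4. Tight examples for the $k$-VCSS

**Proof of Theorem 1.3.** Fix $k\ge3$ and $m\ge4k$. The vertices are, from left to right, a set $L$, the integers $0,\dots,m$, and a set $R$. Call $1,\dots,m-1$ *inner*. Each edge below that goes to $L$ or $R$ gets its own private end there. We pad $L$ and $R$ to at least $k+1$ vertices each, and make each a clique of 1-edges.

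The edges of value $\frac12$ are:

* $a_i=\{i,i+k+1\}$ for $0\le i<m-k$, an edge $a_{-1}$ from $L$ to $k$, and an edge $a_{m-k}$ from $m-k$ to $R$;
* $b_i=\{i,i+k-1\}$ for $1\le i\le m-k$;
* $c_i=\{i,i+1\}$ for $0\le i<m$.

If $k$ is even, exchange the right ends of $a_{m-k-1}$ and $a_{m-k}$. For either parity, the $a$-edge at $m$ then has index congruent to $m$ modulo two.

The other 1-edges are:

* $k-1$ edges from $0$ to $L$, and $k-1$ edges from $m$ to $R$;
* *feed edges* from $L$ to each of $1,\dots,k-1$, and from each of $m-k+1,\dots,m-1$ to $R$;
* the edges of the following $(k-3)$-regular graph on $\mathbb Z$ that have an inner end. Join integers at distances $2,\dots,\lfloor(k-1)/2\rfloor$. For even $k$, also join $i$ to $i+k/2$ whenever $i\bmod k<k/2$. Ends at most $0$ are moved to $L$, and ends at least $m$ to $R$.

The graph is simple, $|L|,|R|=O(k^2)$, and $x(\delta(v))=k$ for $0\le v\le m$. There are $3m-2k+2$ fractional edges and $(k-3)m/2+O(k^4)$ 1-edges. It remains to check that $x$ is feasible and extreme.

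*Feasibility.* Let $P=(S,S')$ be proper. If $L$ meets both sides, its clique gives $d(P)\ge|L|-1\ge k$. The same holds for $R$.

Next suppose $L\cap S'=R\cap S=\emptyset$. Send flow from left to right, saturating the $a$-edges, $b$-edges and feed edges. Add half a unit on one edge from $L$ to $0$, and on one edge from $m$ to $R$. This flow has value $k$, and every vertex carries at most one unit. Each flow path meets $\Gamma(P)$ or uses $E(P)$, so $d(P)\ge k$.

Up to reversal, the remaining case is $S\subseteq\{0,\dots,m\}$. We use
$$d(P)\ge\sum_{z\notin S}\min\{1,x(S,z)\}.\tag{8}$$
This sum is $k$ if $|S|=1$. Otherwise let $u=\min S<v=\max S$, and count the edges going left from $u$ and right from $v$. If $u=0$ or $v=m$, they contribute at least $(k-1)+1$.

If both vertices are inner, each contributes at least $(k-1)/2$, and we need one more unit. When $S$ is not an interval, the two $c$-edges entering a gap supply it. When $S$ is an interval, take the $a$-edge or feed edge going left from $u+1$, and the one going right from $v-1$. Their far ends are adjacent to neither $u$ nor $v$. Indeed, ends in $L\cup R$ are private, no edge of length $k$ avoids $m$, and $m$ has only its $a$-neighbor and $m-1$ as integer neighbors. Each of the two edges therefore adds at least $\frac12$ to (8).

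*Extremality.* Put $P_{i,j}=(L\cup\{0,\dots,i\},\{j,\dots,m\}\cup R)$. Then
$$E(P_{i,i+k})=\{a_{i-1},a_i\}\quad(0\le i\le m-k),$$
$$E(P_{i,i+k-1})=\{a_{i-2},a_{i-1},a_i,b_i\}\quad(1\le i\le m-k).$$
All these pairs are tight.

Let $w\in\mathbb R^F$ be orthogonal to the vectors of all tight constraints. The displayed pairs give $w(a_i)=(-1)^i\varepsilon$ for some $\varepsilon$, and $w(b_i)=-w(a_i)$. At each inner vertex $v$, the $a$- and $b$-edges cancel, so $w(c_{v-1})+w(c_v)=0$. The degree constraint at $0$ gives $w(c_0)=-\varepsilon$, and hence $w(c_{m-1})=(-1)^m\varepsilon$.

The $a$-edge at $m$ also has $w$-value $(-1)^m\varepsilon$. The degree constraint at $m$ therefore forces $\varepsilon=0$. Thus $w=0$, and $x$ is an extreme point. □
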